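# Gini Indices of Ensembles under Auto-Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of regression models can rank risks much worse than each of its members. We determine how large this loss can be if the members are auto-calibrated and have Gini index $1-\delta$. For the power mean of order $r$, the worst-case distance of the Gini index from 1 is of order $\delta$ if and only if $|r|<1/2$. For averages of logarithms or logits it is at most $e\delta$. For the arithmetic mean we find the exact worst case for every $\delta$. In binary classification with a fixed base rate $p$, the worst case is asymptotically $\delta^{3/4}/(p(1-p))^{1/4}$.

## 1 Introduction

Wüthrich [13] proved that the Gini index is strictly consistent on the class of auto-calibrated regression models. This justifies using it to select one model from that class. In applications one often keeps several good models and averages them; see Richman–Wüthrich [11]. For a loss that is convex in the prediction, Jensen's inequality shows that this is safe. The Gini index, however, is not an expected loss; see Hand [7] and Delong–Wüthrich [5]. Moreover, averaging destroys auto-calibration; see Ranjan–Gneiting [10] and Charpentier–Fernandes Machado [3]. This leads to our question: *if auto-calibrated models have Gini index $1-\delta$, how small can the Gini index of their average be?*

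We answer it without assumptions on the dependence between the models. Theorem 3.1 gives the order of the worst case for every power mean, with transitions at $|r|=1/2$ and $|r|=1$. Theorem 4.4 gives the exact worst case for the arithmetic mean. Theorem 5.1 shows how it depends on the base rate and on the number of models in binary classification.

We are not aware of earlier work on this question. For majority votes, the worst-case error rate is about twice that of the members; see Bax [2], and see Mattei–Garreau [8] for other non-convex losses. For the area under the ROC curve (AUC), one can combine Jensen's inequality with the regret bounds of Clémençon et al. [4] and Narasimhan–Agarwal [9]. This gives a bound of order $\sqrt{\delta/(p(1-p))}$, which by Theorem 5.1 has neither the right exponent nor the right dependence on $p$. Closest in spirit is Vovk–Wang [12], who study power means of arbitrarily dependent p-values.

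**Organization.** Section 2 introduces ensembles and two constructions of examples. Section 3 treats power means, and Section 4 treats the arithmetic mean. Section 5 studies the base rate and the ensemble size. Section 6 concludes.

## 2 Ensembles of auto-calibrated models

Let $Y\ge0$ be a response with $0<\mathbb E[Y]<\infty$ and covariates $\boldsymbol X$. A regression function $\widehat\mu=\widehat\mu(\boldsymbol X)$ is *auto-calibrated* if $\widehat\mu=\mathbb E[Y\mid\widehat\mu]$, a.s. Define $d\mathbb P_1=(Y/\mathbb E[Y])\,d\mathbb P$. We treat two cases in parallel.

- **Regression case (R).** Set $\mathbb P_0=\mathbb P$ and $\Lambda=\widehat\mu/\mathbb E[Y]$.
- **Classification case (C).** Here $Y\in\{0,1\}$ has base rate $p=\mathbb E[Y]\in(0,1)$. Set $\mathbb P_0=\mathbb P[\,\cdot\mid Y=0]$ and
$$v=p(1-p),\qquad \rho=\frac p{1-p},\qquad \Lambda=\frac1\rho\,\frac{\widehat\mu}{1-\widehat\mu}\in[0,\infty].$$

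Take two independent draws, one from $\mathbb P_0$ and one from $\mathbb P_1$. For a random variable $S$, write $S_0$ and $S_1$ for its values in these draws. The *Gini index* of $S$ is $G(S)=\mathbb E[\operatorname{sign}(S_1-S_0)]$. It satisfies
$$2\,\mathbb P[S_1<S_0]\le 1-G(S)\le 2\,\mathbb P[S_1\le S_0].\tag{2.1}$$

**Remarks 2.1.**

- In case (R), $G(S)=2\int_0^1{\rm CAP}_{Y,S}(\alpha)\,d\alpha-1$ for continuous $S$, where CAP is the cumulative accuracy profile. This is the machine learning index $G^{\rm ML}$ of [13], up to a factor depending only on $Y$. Under auto-calibration it equals the Gini index in economics; see Corollary 4.4 in [13].
- In case (C), $G=G^{\rm ML}=2\,{\rm AUC}-1$. For a binary response, the index of case (R) is $1-p$ times that of case (C).
- In case (C), *mirroring* replaces $(Y,\widehat\mu)$ by $(1-Y,1-\widehat\mu)$. It preserves auto-calibration and $G$, exchanges $\mathbb P_0$ and $\mathbb P_1$, and inverts $\rho$ and $\Lambda$.

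For $\delta\in(0,1)$, a *$\delta$-ensemble* consists of auto-calibrated members $\widehat\mu^{(1)},\dots,\widehat\mu^{(k)}$ and weights $w_j>0$ with sum 1, such that
$$\sum_{j=1}^k w_j\,G(\widehat\mu^{(j)})\ge1-\delta .$$
All our examples have equal weights and members with equal Gini indices. Hence the results are unchanged if every member must have Gini index at least $1-\delta$.

**Example 2.2 (no calibration).** In case (C), split $\{Y=0\}$ into $k$ equally likely parts. Let model $j$ predict $3/4$ on part $j$, $1/2$ on the other parts, and $1/2+\eta$ on $\{Y=1\}$. For small $\eta>0$, each model has Gini index $1-2/k$. Any given power mean of the predictions, or of their odds, has Gini index $-1$. Thus, without calibration there is no guarantee that is uniform in $k$. ∎

A prime denotes an independent copy. For a random variable $A\ge0$, define
$$Q(A)=\mathbb E[\min(A,A')]=\int_0^\infty\mathbb P[A>x]^2\,dx .$$
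For independent $A,B\ge0$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\min(A,B)]\le\sqrt{Q(A)Q(B)}.\tag{2.2}$$

Let $J$ be independent of $(Y,\boldsymbol X)$ with $\mathbb P[J=j]=w_j$, and let $M=\widehat\mu^{(J)}$ be a randomly chosen member. From now on, $\Lambda^{(j)}$ belongs to $\widehat\mu^{(j)}$ and $\Lambda$ belongs to $M$.

**Lemma 2.3.** *For a $\delta$-ensemble, $M$ is auto-calibrated and*
$$Q(\Lambda_0)=Q(1/\Lambda_1)=1-G(M)\le\delta,\qquad \mathbb E[\Lambda_0]\le1,\qquad\mathbb E[1/\Lambda_1]\le1.\tag{2.3}$$
*In case (C), set $f(x)=\mathbb P[M>x]-p$ and $u=\mathbb E[M(1-M)]/p$. Then*
$$\mathbb E\big[\min(M,M')(1-\max(M,M'))\big]=Q(M)-p^2=\int_0^1f^2\,dx=v\,(1-G(M)),\tag{2.4}$$
$$\mathbb E[M_0]=\rho u,\qquad u\le\min\big\{1,\sqrt{\delta/(3\rho)}\big\}.\tag{2.5}$$

**Proof.** We have $\mathbb E[Y\mid M,J]=M$, so $M$ is auto-calibrated. Therefore the laws $\lambda_0$ of $\Lambda_0$ and $\lambda_1$ of $\Lambda_1$ live on $[0,\infty)$ and $(0,\infty]$, respectively, and $\lambda_1(dx)=x\lambda_0(dx)$ on $(0,\infty)$. This gives both moment bounds. Integrating over $(0,\infty)^2$, it also gives
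$$1-G(M)=\iint y\,(2\cdot\mathbf 1_{\{y<x\}}+\mathbf 1_{\{y=x\}})\,\lambda_0(dx)\lambda_0(dy)=\iint\min(x,y)\,d\lambda_0\,d\lambda_0=\iint\min\Big(\frac1x,\frac1y\Big)\,d\lambda_1\,d\lambda_1 .$$
The same identities hold for each member. Since $Q$ is convex in the law, $1-G(M)\le\delta$.

In case (C), $M_1$ and $M_0$ have densities $x/p$ and $(1-x)/(1-p)$ with respect to the law of $M$. The same symmetrization shows that the outer terms in (2.4) agree. The other identities in (2.4) follow from $\min(M,M')\max(M,M')=MM'$ and $\int_0^1f\,dx=0$. Finally, $pu=\int_0^1(1-2x)f(x)\,dx\le\sqrt{v\delta/3}$, which gives (2.5). □

Thus, choosing a member at random never lowers the Gini index below the members' average. The losses studied below are caused by averaging the predictions.

Our examples use two constructions. The second one couples predictions conditionally on the response, an idea also used by Arieli–Babichenko [1].

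*Construction A.* Let $\pi$ be a measure on $(0,\infty)$ whose mass and first moment are at most 1. In case (C), with any base rate, let $\Lambda$ have law $\pi$ given $Y=0$, with the remaining mass at 0. Let it have law $x\pi(dx)$ given $Y=1$, with the remaining mass at $\infty$. By Bayes' rule, $\widehat\mu=\rho\Lambda/(1+\rho\Lambda)$ is auto-calibrated, and
$$1-G(\widehat\mu)=Q(\pi):=\iint\min(x,y)\,d\pi\,d\pi=\int_0^\infty\pi((x,\infty))^2\,dx .$$
Note that $\sqrt Q$ is subadditive in $\pi$. We write $\langle x\rangle$ for the unit mass at $x$. The choice $\pi=\sqrt\delta\,\langle1\rangle$ gives $G=1-\delta$.

*Construction B.* Let $M$ be auto-calibrated for $Y$, and let $H$ be a further random variable. Given $(Y,H)$, draw $k$ members independently from the conditional law of $M$, and let $\boldsymbol X$ be the vector of these draws. Each $(Y,\widehat\mu^{(j)})$ has the law of $(Y,M)$. As $k\to\infty$, the arithmetic mean of the members converges a.s. to $\mathbb E[M\mid Y,H]$. By (2.1) and Fatou's lemma, strict misrankings of this limit give lower bounds on $1-G$ for large $k$.

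## 3 The choice of the averaging scale

For $r\in\mathbb R$ consider the power mean
$$R=\Big(\sum_{j=1}^kw_j\,(\Lambda^{(j)})^r\Big)^{1/r}.$$
For $r=0$ we take the geometric mean, and we extend $R$ by continuity to $[0,\infty)^k$ and to $(0,\infty]^k$. Up to a constant, $R$ is the power mean of the predictions in case (R) and of their odds in case (C). In particular, $r=0$ means averaging logarithms or logits.

Let $W_r(\delta)$ be the supremum of $1-G(R)$ over all laws of $(Y,\boldsymbol X)$ and all $\delta$-ensembles.

**Theorem 3.1.** *The following holds in both cases. In case (C) it also holds for each fixed base rate.*

*(a) If $|r|<1/2$, then*
$$\delta\le W_r(\delta)\le(1-2|r|)^{-1/(2|r|)}\,\delta,$$
*where the constant is read as $e$ for $r=0$.*

*(b) For $\delta\le1/4$, up to positive factors depending only on $r$,*
$$W_r(\delta)\asymp\begin{cases}\delta\sqrt{\log(1/\delta)}&\text{if }|r|=1/2,\\ \delta^{1/(2|r|)}&\text{if }1/2<|r|\le1.\end{cases}$$

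*(c) If $|r|>1$, then $W_r(\delta)=2$ for every $\delta$.*

**Proof.** *Part (a).* The lower bound follows with $k=1$. In case (R), take $\widehat\mu=Y$ Bernoulli with mean $\delta$. In case (C), use Construction A.

For the upper bound, set $\xi=\log(\Lambda_0/\Lambda_1)\in[-\infty,\infty)$. For $t\in\mathbb R$, independence, the Cauchy–Schwarz inequality and (2.3) give
$$\mathbb E[(\xi-t)_+]=\int_0^\infty\mathbb P[\Lambda_0>e^tx]\,\frac{\mathbb P[\Lambda_1<x]}{x}\,dx\le\sqrt{e^{-t}Q(\Lambda_0)\,Q(1/\Lambda_1)}\le\delta e^{-t/2}.\tag{3.1}$$
Choose $a\in(0,1/2)$ with $a\ge|r|$. Power means increase with their order, so $R^{\pm a}\le\sum_jw_j(\Lambda^{(j)})^{\pm a}$. Hence $(R_0/R_1)^a$ is at most the conditional expectation of $e^{a\xi}$, given the covariates of both draws.

The function $\phi(x)=(1+(x-1)/(2a))_+$ is convex and non-decreasing, with $\phi(1)=1$. Jensen's inequality gives $\mathbb P[R_1\le R_0]\le\mathbb E[\phi(e^{a\xi})]$. With $t_0=a^{-1}\log(1-2a)$ we have
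$$\phi(e^{a\xi})=\frac{1-2a}2\,(\xi-t_0)_++\frac a2\int_{t_0}^\infty e^{at}(\xi-t)_+\,dt .$$
By (3.1),
$$\mathbb P[R_1\le R_0]\le\delta e^{-t_0/2}\Big(\frac{1-2a}2+a\Big)=\frac\delta2\,(1-2a)^{-1/(2a)} .$$
Let $a\downarrow|r|$ and apply (2.1).

*Upper bounds in (b).* We only use the bounds in (2.3). They are invariant under exchanging the two draws and inverting all $\Lambda^{(j)}$, which changes the sign of $r$. So assume $1/2\le r\le1$.

Jensen's inequality and the bound $x\,\mathbb P[A>x]^2\le Q(A)$, applied to $A=1/\Lambda_1$, give for $z>0$
$$\mathbb P[R_1\le z]\le\mathbb E\big[(2-(\Lambda_1/z)^r)_+\big]\le2\,\mathbb P[\Lambda_1<4z]\le4\sqrt{\delta z}.$$
Since $\mathbb E[R_0^r]=\mathbb E[\Lambda_0^r]$ and $r\ge1/2$, it follows that
$$\mathbb P[R_1\le R_0]\le4\sqrt\delta\;\mathbb E[\Lambda_0^r]^{1/(2r)} .$$
Split $\mathbb E[\Lambda_0^r]=\int_0^\infty rx^{r-1}\mathbb P[\Lambda_0>x]\,dx$ at $\delta$ and $1/\delta$. Use $Q(\Lambda_0)\le\delta$ on the middle part and $\mathbb E[\Lambda_0]\le1$ on the last part. This gives
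$$\mathbb E[\Lambda_0^r]\le\delta^r+\Big(\delta\int_\delta^{1/\delta}x^{2r-2}\,dx\Big)^{1/2}+\delta^{1-r}.$$
The right-hand side is $O(\sqrt{\delta\log(1/\delta)})$ for $r=1/2$ and $O(\delta^{1-r})$ for $r>1/2$. The upper bounds follow.

*Lower bounds in (b) and (c).* We start with case (C). By mirroring, assume $r>0$. Use Construction A with a finitely supported $\pi$ having an atom $b$ such that
$$Q(\pi)<\delta\qquad\text{and}\qquad b^r<\int x^r\,\pi(dx).\tag{3.2}$$
Let the members be identical given $Y=1$ and independent given $Y=0$. Then $R_1=b$ with probability $b\,\pi(\{b\})$, while $R_0^r\to\int x^r\,d\pi$ a.s. as $k\to\infty$. Hence $W_r(\delta)\ge2b\,\pi(\{b\})$. Each of the following measures has mass and first moment at most 1 and satisfies (3.2).

- For $r=1/2$, put $n=\lfloor\log_4(1/\delta)\rfloor$, $\gamma=\sqrt{\delta/(16n)}$, $b=n^2\gamma^2$ and
$$\pi=\frac1{2\sqrt n}\langle b\rangle+\gamma\sum_{i=1}^n2^{-i}\langle4^i\rangle .$$
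The two terms have $Q=\delta/64$ and $Q=\gamma^2\sum_{i,j}2^{-|i-j|}\le3\delta/16$. Moreover, $\int\sqrt x\,d\pi>n\gamma=\sqrt b$ and $b\,\pi(\{b\})=\delta\sqrt n/32$.
- For $1/2<r\le1$, put $b=\delta^{1/r-1}/4$ and
$$\pi=\tfrac12\delta^{1-1/(2r)}\langle b\rangle+\tfrac12\delta\,\langle1/\delta\rangle .$$
Then $\sqrt{Q(\pi)}\le\frac34\sqrt\delta$, $\int x^r\,d\pi\ge\delta^{1-r}/2>b^r$ and $b\,\pi(\{b\})=\delta^{1/(2r)}/8$.
- For $r>1$, put $b=2/\delta$, choose $\eta\in(0,1)$ and $c>b$, and let
$$\pi=\frac{1-\eta}b\langle b\rangle+\frac\eta c\langle c\rangle .$$
Then $Q(\pi)\le\delta/2$, and $\int x^r\,d\pi\ge\eta c^{r-1}>b^r$ for large $c$. Here $b\,\pi(\{b\})=1-\eta$ is arbitrarily close to 1.

For case (R), with either sign of $r$, fix one of these ensembles. Keep the conditional laws of $(\Lambda^{(j)})_j$ given $Y$, and let $p\downarrow0$. Then $\widehat\mu^{(j)}/p\to\Lambda^{(j)}$, so strict misrankings persist by continuity of the power mean. The two Gini indices differ by the factor $1-p\to1$, and $Q(\pi)<\delta$. Thus the same lower bounds hold. □

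Theorem 3.1 shows that averaging logarithms or logits multiplies $1-G$ by at most $e$, for any number of members. The constant in (a) has the form $(1+s)^{1/s}$ of the p-value merging constants in Vovk–Wang [12], at $s=-2|r|$. We do not claim that it is optimal.

## 4 The exact worst case of the arithmetic mean

We now study
$$Z=\sum_{j=1}^kw_j\,\widehat\mu^{(j)}=\mathbb E[M\mid Y,\boldsymbol X].$$
In case (R) this is the choice $r=1$. In case (C) it averages probabilities instead of odds, so it is not covered by Theorem 3.1.

We start with two classical moment bounds. The first is of Carlson–Levin type, and the second is due to Glasser [6].

**Lemma 4.1.** *If $N\ge0$ has mean $n\in(0,\infty)$, then*
$$\mathbb E[N^2]\ge\frac{8n^3}{9\,Q(N)}\qquad\text{and}\qquad\mathbb E[N^2]\ge n^2+3\,(n-Q(N))^2 .$$

**Proof.** Assume $\mathbb E[N^2]<\infty$. For $b=4n^2/(3Q(N))$ we have
$$bn-\tfrac12\mathbb E[N^2]\le\int_0^b(b-x)\,\mathbb P[N>x]\,dx\le\sqrt{b^3Q(N)/3}=\tfrac23bn .$$
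This is the first claim. The second follows from $0\le n-Q(N)=\int_0^1(2x-1)F_N^{-1}(x)\,dx\le\sqrt{{\rm Var}(N)/3}$. □

For $q\in(0,1]$, define the lower tail mean $t(q)=q^{-1}\int_0^qF_{Z_1}^{-1}(x)\,dx$.

**Lemma 4.2.** *Consider a $\delta$-ensemble. In case (R) with $\mathbb E[Y]=1$,*
$$t(q)\ge\frac{8q^2}{9\delta}\qquad\text{and}\qquad t(q)\ge q+\frac{3(q-\delta)_+^2}q.\tag{4.1}$$
*In case (C), with $m=\rho q/(1+\rho q)$,*
$$t(q)\ge\frac89\,\frac{\rho q^2}{\delta+\rho q^2}\qquad\text{and}\qquad t(q)\ge m+3m(1-m)^2\Big(1-\frac\delta q\Big)_+^2.\tag{4.2}$$

**Proof.** Let $A$ be the event that $Z$ lies in its lowest $q$-fraction under $\mathbb P_1$, splitting atoms by independent randomization. Then $\mathbb P_1[A]=q$ and $\mathbb E_1[M\mathbf 1_A]=\mathbb E_1[Z\mathbf 1_A]=q\,t(q)$. Given $(Y,M)$, let $B$ be Bernoulli with parameter $\mathbb P_1[A\mid M]$. Auto-calibration of $M$ gives
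$$\mathbb E[BM]=q\,\mathbb E[Y],\qquad\mathbb E[BM^2]=q\,t(q)\,\mathbb E[Y].$$
In case (R), apply Lemma 4.1 to $N=BM$, using $Q(N)\le Q(M)\le\delta$.

In case (C), we have $\mathbb P[B=1]=\mathbb E[BM]+\mathbb E[B(1-M)]\le\theta$, where $\theta=pq+1-p$. Let $N$ have law $\mathbb P[M\in\cdot\,,B=1]/\theta$, with the remaining mass at 0. Then $\mathbb E[N]=m$ and $\mathbb E[N^2]=m\,t(q)$. The kernel in (2.4) is non-negative and vanishes if one argument is 0. Therefore
$$Q(N)-m^2=\mathbb E\big[\min(N,N')(1-\max(N,N'))\big]\le\frac{v\delta}{\theta^2}=\frac\delta q\,m(1-m).$$
Lemma 4.1 now gives (4.2). □

The next lemma reduces a large misranking probability to a comparison of two tail means.

**Lemma 4.3.** *Let $Z_0,Z_1$ be independent and bounded, with $\mathbb P[Z_1\le Z_0]\ge3/4$. There are $a,b\in(0,1]$ with $ab\ge\mathbb P[Z_1\le Z_0]$ and*
$$\frac1a\int_0^aF_{Z_1}^{-1}(x)\,dx\le\frac1b\int_0^bF_{Z_0}^{-1}(1-y)\,dy .$$

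**Proof.** The set
$$D=\{(x,y)\in(0,1)^2:F_{Z_1}^{-1}(x)\le F_{Z_0}^{-1}(1-y)\}$$
has area $|D|=\mathbb P[Z_1\le Z_0]$ and is closed under decreasing the coordinates. Let $K$ be the set of $(x,y)\in[0,1]^2$ for which $(x,1)\times(y,1)$ does not meet $D$. It is compact, and it contains $(0,1)^2\setminus D$ and the top and right edges of the square. On $K$ we have $(1-x)(1-y)\le1/4$, and hence $\max(x,y)\ge1/2$.

Let $(d,d)$ be the lowest diagonal point of the convex hull of $K$. Then $d>0$. The hull is closed under increasing the coordinates within the square, so it does not meet $\{x<d,\ y<d\}$. By separation, there are $\alpha,\beta\ge0$ with $\alpha x+\beta y\ge1$ on $K$ and $(\alpha+\beta)d=1$. Since $(1,0),(0,1)\in K$, the numbers $a=1/\alpha$ and $b=1/\beta$ lie in $(0,1]$.

The point $(d,d)$ is a convex combination of points of $K$ on the line $x/a+y/b=1$. Hence $K$ contains points
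$$(x_1,y_1)=(a\lambda,\,b(1-\lambda)),\qquad(x_2,y_2)=(a(1-\kappa),\,b\kappa),$$
with $x_1\le d\le y_1$ and $y_2\le d\le x_2$. In particular, $y_1,x_2\ge1/2$. Since $D$ avoids the two corresponding rectangles,
$$|D|\le x_1(1-y_1)+x_2y_1+(1-x_2)y_2\le x_1y_1+x_2y_1+x_2y_2=ab\,(1+\lambda\kappa-\lambda^2-\kappa^2)\le ab .$$
Finally, for $\theta,s\in(0,1)$ the point $(\theta as,\theta b(1-s))$ is not in $K$, so it is in $D$. Integrate the inequality defining $D$ over $s$, and let $\theta\uparrow1$. □

Define
$$\Phi(\delta)=\begin{cases}\sqrt{9\delta/8}&\text{if }\delta\le1/2,\\[2pt] \frac18\Big(1+6\delta+\sqrt{1+12\delta(1-\delta)}\Big)&\text{if }\delta\ge1/2.\end{cases}$$
For $\delta\ge1/2$, this is the unique solution $q$ of
$$q+3(q-\delta)_+^2/q=1.\tag{4.3}$$
The left-hand side is convex and strictly increasing in $q$, and the solution satisfies $q\ge3/4$ and $\delta<q<1$.

**Theorem 4.4.** *In both cases (R) and (C), every $\delta$-ensemble satisfies*
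$$G(Z)\ge1-2\Phi(\delta).$$
*For every $\delta\in(0,1)$, the right-hand side is the infimum over all laws of $(Y,\boldsymbol X)$ and all $\delta$-ensembles.*

**Proof.** Put $V=F_{Z_1}(Z_0)$. Then $\mathbb E[V]=\mathbb P[Z_1\le Z_0]$, and $t(V)\le Z_0$ on $\{V>0\}$. By (2.1), the inequality follows once we show $\mathbb E[V]\le\Phi(\delta)$.

*Case (R).* Rescale so that $\mathbb E[Y]=\mathbb E[Z_0]=1$. Both bounds in (4.1) are convex in $q$ and vanish at 0. By Jensen's inequality, both are at most 1 at $q=\mathbb E[V]$. This gives the claim.

*Case (C), $\delta\le1/2$.* By mirroring, assume $\rho\le1$. Put $\varepsilon=\rho/\delta$ and $c=\Phi(\delta)^2=9\delta/8$. The first bound in (4.2) and $\mathbb E[Z_0]=\rho u$ give
$$\mathbb E\Big[\frac{V^2}{1+\varepsilon V^2}\Big]\le cu,\qquad\text{and hence}\qquad\mathbb E[V^2]\le(1+\varepsilon)\,cu .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[V]^2\le cu\,\big(1+\varepsilon\,\mathbb E[V^2]\big)\le c\,\big[u+c\,\varepsilon(1+\varepsilon)u^2\big].$$
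We show that the bracket is at most 1.

If $\varepsilon\le2$, we use $c\le9/16$ and $u=1-t(1)\le(1+\varepsilon/9)/(1+\varepsilon)$, which follows from (4.2). The bracket is at most
$$\frac{1+\varepsilon\,(1/9+121/144)}{1+\varepsilon}\le1 .$$
If $\varepsilon\ge2$, we use $c\varepsilon\le9/8$ and $u^2\le1/(3\varepsilon)$ from (2.5). The bracket is at most $1/\sqrt6+9/16<1$.

*Case (C), $\delta\ge1/2$.* Suppose $\mathbb E[V]>\Phi(\delta)\ge3/4$. Take $a,b$ from Lemma 4.3 and put $q=ab>\Phi(\delta)$. Then $t(a)+\tilde t(b)\le1$, where $\tilde t$ is the tail mean of the mirrored ensemble. Set
$$m=\frac{\rho a}{1+\rho a},\qquad n=\frac b{\rho+b}.$$
We have $mn=q(1-m)(1-n)$, and therefore $1-m-n=mn(1-q)/q\ge0$. This implies
$$m(1-m)^2+n(1-n)^2\ge mn\,(2-m-n)\ge mn .$$
Apply the second bound in (4.2) to the ensemble and to its mirror image. Since $a,b\ge q>\delta$, we obtain
$$mn\,\frac{1-q}q=1-m-n\ge3\Big(1-\frac\delta q\Big)^2mn .$$
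By (4.3), this means $q\le\Phi(\delta)$, a contradiction.

*Sharpness.* Write $\Phi=\Phi(\delta)$. For $\delta\le1/2$, let $N$ be uniform on $[0,3/2]$ with probability $\sqrt{2\delta}$, and 0 otherwise. For $\delta>1/2$, let $N$ be uniform on the interval with endpoints $\Phi\pm\sqrt{3\Phi(1-\Phi)}$. This is non-negative because $\Phi\ge3/4$. In both cases,
$$\mathbb E[N]=\mathbb E[N^2]=\Phi,\qquad Q(N)=\delta .$$
Fix $\theta\in(0,1)$. For small $\eta>0$, let $M=\eta$ with probability $(1-\theta\Phi)\eta$, and let $M=\theta\eta^2N$ otherwise. Given $M$, let $Y$ be Bernoulli with mean $M$. Then
$$p=\eta^2+O(\eta^3),\qquad\mathbb E[M^2]=O(\eta^3),\qquad Q(M)=\theta\delta\eta^2+O(\eta^3).$$
By Lemma 2.3, $1-G(M)\to\theta\delta<\delta$ as $\eta\downarrow0$, in both cases (R) and (C).

Apply Construction B with $H=\mathbf 1_{\{Y=1,\,M<\eta\}}$. The limiting average equals $\theta\eta^2$ on $\{H=1\}$, and it has the larger value $\eta^2+O(\eta^3)$ on $\{Y=0\}$. Moreover, $\mathbb P_1[H=1]\to\theta\Phi$ and $\mathbb P_0[Y=0]\to1$. So the supremum of $1-G(Z)$ is at least $2\theta\Phi$. Let $\theta\uparrow1$. □

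In the extremal ensembles, all members overlook the same positive cases, but each member raises its own false alarms. Averaging spreads these alarms over all negative cases, which then rank above the overlooked positive ones.

By Theorem 4.4, an average of auto-calibrated probabilities can have an AUC below $1/2$ for every member AUC level below $8/9$, and for no level from $8/9$ on. The following table compares the guarantees of Theorems 3.1 and 4.4, rounded down.

| AUC of the members | 0.99 | 0.95 | 0.90 | 0.80 | 0.70 |
|---|---|---|---|---|---|
| averaged probabilities (exact infimum) | 0.850 | 0.664 | 0.525 | 0.329 | 0.178 |
| averaged logits (lower bound) | 0.972 | 0.864 | 0.728 | 0.456 | 0.184 |

The next example explains the normalization chosen in case (R).

**Example 4.5 (three-valued response).** Consider
$$G^{\rm ML}(S)=\frac{\mathbb E[(Y-Y')\operatorname{sign}(S-S')]}{\mathbb E|Y-Y'|}.$$
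Let $Y\in\{0,1,2\}$ with $\mathbb P[Y=2]=\eta^2$ and $\mathbb P[Y=0]=2\eta^2/k$. Split $\{Y=2\}$ into equally likely events $A_1,\dots,A_k$, and fix $B\subset\{Y=1\}$ of probability $\eta$. Let member $j$ be the conditional mean of $Y$ given the partition
$$\{Y=0\}\cup A_j,\qquad B\cup(\{Y=2\}\setminus A_j),\qquad\{Y=1\}\setminus B .$$
It is auto-calibrated, with values $2/3$, $1+O(\eta)$ and $1$, and $\mathbb E|\widehat\mu^{(j)}-1|=\eta^2$. For small $\eta$, the average satisfies $Z<1$ on $\{Y\ne1\}$ and $Z\ge1$ on $\{Y=1\}$. As $\eta\downarrow0$,
$$G^{\rm ML}(\widehat\mu^{(j)})\to\frac k{k+2},\qquad G^{\rm ML}(Z)\to-\frac{k-2}{k+2}.$$
So for non-binary responses, the members' values of $G^{\rm ML}$ alone give no guarantee that is uniform in $k$. ∎

## 5 Base rate and ensemble size in binary classification

The extremal ensembles of Theorem 4.4 use rare events and many members. We now fix both quantities. In case (C), let $W(\delta,p,k)$ be the supremum of $1-G(Z)$ over $\delta$-ensembles with base rate $p$ and $k$ members.

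**Theorem 5.1.** *(a) For all $\delta$, $p$ and $k$,*
$$\frac\Delta8\le W(\delta,p,k)\le12\,\Delta,\qquad\text{where}\quad\Delta=\min\Big\{\sqrt k\,\delta,\ \frac{\delta^{3/4}}{v^{1/4}},\ \sqrt\delta\Big\}.$$
*(b) For fixed $p$, as $\delta\downarrow0$,*
$$\sup_kW(\delta,p,k)=(1+o(1))\,\frac{\delta^{3/4}}{v^{1/4}} .$$

**Proof.** Put $\omega=\min\{k\delta,\sqrt{\delta/v},1\}$, so that $\Delta=\sqrt{\delta\omega}$.

*Upper bound in (a).* Write $\delta_j=1-G(\widehat\mu^{(j)})$. A probability is at most its odds, so (2.3) gives $Q(M_0)\le\rho\delta$ and $Q(\widehat\mu_0^{(j)})\le\rho\delta_j$. The minimum is subadditive in each argument. With (2.2), this gives
$$Q(Z_0)\le\Big(\sum_j\sqrt{w_j\rho\delta_j}\Big)^2\le k\rho\delta .$$
Also $Q(Z_0)\le\mathbb E[Z_0]=\rho u$. By (2.5) and $\rho\ge v$, we conclude that $Q(Z_0)\le\rho\omega$.

For $0<z\le1/2$, Jensen's inequality gives
$$F_{Z_1}(z)\le\mathbb E\Big[\Big(2-\frac{M_1}z\Big)_+\Big]=\frac1\rho\,\mathbb E\Big[\frac{M_0}{1-M_0}\Big(2-\frac{M_0}z\Big)_+\Big]\le\frac2\rho\,\mathbb E[\min(M_0,2z)].$$
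Integrating over the law of $\min(Z_0,1/2)$ and using (2.2), we obtain
$$\mathbb P[Z_1\le\min(Z_0,1/2)]\le\frac2\rho\sqrt{2\,Q(M_0)Q(Z_0)}\le\sqrt8\,\Delta .$$
By mirroring, the same bound holds for $\{Z_0\ge\max(Z_1,1/2)\}$. These two events cover $\{Z_1\le Z_0\}$, so $1-G(Z)\le4\sqrt8\,\Delta\le12\Delta$.

*Lower bound in (a).* By mirroring, assume $p\le1/2$. Put $\beta=\delta/\omega\ge1/k$. If $\beta>1/4$, identical members give $W\ge\delta\ge\Delta/2$. Otherwise use Construction A with
$$\pi=\sqrt\beta\,\langle b\rangle+\beta\,\langle c\rangle,\qquad b=\frac\omega{16},\qquad c=\frac\omega{4\beta}.$$
Its mass and first moment are at most 1, and $\sqrt{Q(\pi)}\le\frac34\sqrt\delta$. Moreover, $\rho c\le\rho/(4v)\le1$.

Given $Y=1$, let all members agree. Then $Z_1<\rho b$ with probability at least $\sqrt\beta\,b=\Delta/16$. Given $Y=0$, let $\Lambda^{(j)}=F_{\Lambda_0}^{-1}((U+j/k)\bmod1)$, with $U$ uniform on $(0,1)$. Almost surely, at least $\lfloor k\beta\rfloor\ge k\beta/2$ members have $\Lambda^{(j)}=c$, and each of them predicts at least $\rho c/2$. Thus $Z_0\ge\rho\beta c/4=\rho b$, and $1-G(Z)\ge\Delta/8$.

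*Upper bound in (b).* Fix $\kappa\in(0,1/6)$ and put $\sigma=v\delta$. The $O$-terms below depend only on $p$ and $\kappa$. Let $A$, $B$, $C$ be the integrals of $f^2$ over $[0,3\kappa]$, $[3\kappa,1-3\kappa]$ and $[1-3\kappa,1]$. By (2.4), $A+B+C\le\sigma$.

For Lipschitz $\phi$ with $\phi(0)=\phi(1)=0$, we have $\mathbb E[\phi(M)]=\int_0^1\phi'f\,dx$. In particular,
$$h:=\mathbb E[M(1-M)]\le\sqrt{B/3}+\sqrt{6\kappa\sigma}.$$
For $0<z\le\kappa$, let $\phi(x)=x(3-x/z)/2$ on $[0,3z/2]$. Continue $\phi$ by the constant $9z/8$ up to $1/2$, and then linearly to $\phi(1)=0$. Jensen's inequality and the Cauchy–Schwarz inequality give
$$p\,F_{Z_1}(z)\le\tfrac12\mathbb E[M(3-M/z)_+]\le\mathbb E[\phi(M)]\le\sqrt{9zA/8}+2z\sqrt\sigma .$$
Since $\mathbb E[Z_0]=h/(1-p)=O(\sqrt\delta)$, it follows that
$$\mathbb P[Z_1\le Z_0\le\kappa]\le\frac1v\sqrt{\tfrac98\,h\,(1-p)A}+O(\delta).$$
By mirroring, $\mathbb P[1-\kappa\le Z_1\le Z_0]$ satisfies the same bound with $pC$ in place of $(1-p)A$. On the rest of $\{Z_1\le Z_0\}$ we have $Z_0>\kappa$ and $1-Z_1>\kappa$. By independence and Markov's inequality, this has probability at most $h^2/(v\kappa^2)=O(\delta)$. Altogether,
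$$1-G(Z)\le\frac2v\sqrt{\tfrac98\,h\,(A+C)}+O(\delta).$$
The maximum of $\sqrt{B/3}\,(\sigma-B)$ is $\frac29\sigma^{3/2}$. Hence $h(A+C)\le(\frac29+\sqrt{6\kappa})\sigma^{3/2}$. Since $\sigma^{3/4}/v=\delta^{3/4}/v^{1/4}$, the bound follows by letting $\delta\downarrow0$ and then $\kappa\downarrow0$.

*Lower bound in (b).* Fix $\theta\in(0,1)$ and put $\eta=(v\delta)^{1/4}$. Let the law of $M$ consist of the following components:

1. mass $2\eta^2$, uniform on $[0,1]$;
2. mass $2(1-p)\eta$, uniform on $[0,\theta\eta^2/(2(1-p))]$;
3. mass $2p\eta$, uniform on $[1-\theta\eta^2/(2p),1]$;
4. atoms at 0 and 1 that make the total mass 1 and the mean $p$.

This is possible for small $\delta$. Let $Y$ be Bernoulli with mean $M$, given $M$ and its component. The integral $\int f^2\,dx$ is the variance of the survival function of $M$ at a uniform argument. The first three components contribute $\eta^4/3$, $2\theta(1-p)\eta^4/3$ and $2\theta p\eta^4/3$, and all remaining terms are $O(\eta^5)$. The total is below $\eta^4=v\delta$ for small $\delta$, so $G(M)>1-\delta$ by (2.4).

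Let $H=1$ if $Y=1$ and $M$ comes from component 2, or if $Y=0$ and $M$ comes from component 3. Otherwise let $H=0$. Then
$$\mathbb E[M\mid Y=1,H=1]=\frac{\theta\eta^2}{3(1-p)}<\frac{\eta^2+O(\eta^3)}{3(1-p)}=\mathbb E[M\mid Y=0,H=0].$$
By mirroring, $\mathbb E[M\mid Y=1,H=0]<\mathbb E[M\mid Y=0,H=1]$. Moreover,
$$\mathbb P_1[H=1]=\frac{\theta\eta^3}{2p},\qquad\mathbb P_0[H=1]=\frac{\theta\eta^3}{2(1-p)}.$$
Construction B gives $\sup_kW(\delta,p,k)\ge\theta\eta^3/v-O(\eta^6)$. As $\eta^3/v=\delta^{3/4}/v^{1/4}$ and $\theta<1$ is arbitrary, the proof is complete. □

Without calibration, averaging $k$ models can multiply $1-G$ by $k$, as in Example 2.2. Theorem 5.1 shows that auto-calibration reduces this factor to order $\sqrt k$. The worst case stops growing, up to constants, once $k$ reaches $\min\{(v\delta)^{-1/2},\delta^{-1}\}$.

## 6 Conclusions

Auto-calibration limits how much of the Gini index can be lost by averaging, and the limit depends on the averaging scale. The distance from a perfect Gini index grows by at most a constant factor exactly for the power means with $|r|<1/2$. For logarithms and logits this factor is at most $e$. For the arithmetic mean the exact worst case is $1-2\Phi(\delta)$, so the distance can grow from $\delta$ to order $\sqrt\delta$, or to order $\delta^{3/4}$ at a fixed base rate. If auto-calibrated models are combined for ranking, these guarantees favor averaging on the log or logit scale.

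Our bounds apply to the average and to all its strictly increasing transformations. They do not describe the recalibrated model $\mathbb E[Y\mid Z]$, which may change the ranking. The best constant in Theorem 3.1(a) and the exact value of $W(\delta,p,k)$ remain open.
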